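# Certifying approximate Gaussianity without a noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian tomography of a phase-noisy state has an error floor, the trace distance $\delta_{\rm NG}$ to the Gaussian state with the same first and second moments. The existing certificate for this floor requires a model of the noise. We determine how well it can be certified from measurements instead, for arbitrary mixtures of zero-mean Gaussian states of $n$ modes. The floor is at most seven times a weighted kurtosis of the heterodyne outcomes, for every mode number and energy. Given a covariance estimate, photon counting on $O(n^2/\varepsilon^2)$ copies yields a certified upper bound on $\delta_{\rm NG}$ of size $O(n\ln^2(2n/\varepsilon)\,\delta_{\rm NG}+\varepsilon)$. The number of copies is optimal. The factor $n$ is optimal up to logarithms for polynomially many copies, and a constant factor requires exponentially many. For pure inputs, the covariance matrix alone determines the floor within a factor $7/2$. For displaced inputs of unbounded amplitude, no finite factor is attainable efficiently. We apply the results to unitary averaging, whose floor decays inversely with the averaging order.

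## I. Introduction

A Gaussian state is fixed by its first moments and covariance matrix, both of which are routinely measured in optical laboratories [1]. The cost of turning these measurements into a trace-distance guarantee is now well understood. Polynomially many copies suffice [2], errors in the moments propagate linearly [3,4], and optimal sample complexities are known for several classes of measurements [5–7].

Phase noise takes a state out of the Gaussian family. Swain, Ralph, Eisert and Walk [8] analysed moment-based tomography in this situation, including the heralded output of unitary averaging (UA) [9]. Their guarantee has a statistical term and a floor $\delta_{\rm NG}$ that no amount of data removes. Their sample bound takes an upper bound on this floor as an input. They compute one by Fock-space truncation from a specified state or phase distribution.

In an experiment, the joint distribution of $n$ phases is rarely known, and an unnoticed correlation between them can invalidate such a certificate. One would prefer to measure the floor. For general mixed states this is out of reach, because even testing exact Gaussianity takes exponentially many copies [10].

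Here we show that the floor can be measured efficiently when every run of the experiment produces a zero-mean Gaussian state, however the runs differ from one another. We also determine the factor by which an efficient certificate must overestimate the floor in the worst case:

| Input to the unknown phase noise | Best factor with polynomially many copies |
|---|---|
| Pure, zero mean | At most $7/2$ |
| Mixed, zero mean | $n$, up to logarithms |
| Displaced, unbounded amplitude | No finite factor |

## II. Bounds for mixtures of centred Gaussian states

Theorem 1 bounds the floor by fourth moments. Theorem 2 gives a finite-sample certificate, and Theorem 3 establishes its limits. Theorem 4 treats pure inputs.

### A. Setting considered

A Gaussian input with covariance $\Sigma_{\rm in}$, subjected to random phases $\phi\in\mathbb R^n$, becomes

$$
\varrho=\mathbb E\,[U_\phi\rho_{\rm in}U_\phi^\dagger],\qquad U_\phi=e^{i\sum_j\phi_j\hat n_j}.\tag{1}
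$$

The law of $\phi$ is unknown and may be arbitrarily correlated. If the input has zero mean, the output is a *centred mixture*,

$$
\varrho=\mathbb E\,\rho_{\rm G}(V),\qquad \Sigma:=\mathbb E\,V\ \text{finite}.\tag{2}
$$

Here $V$ is a random physical covariance matrix, and $\rho_{\rm G}(V)$ is the zero-mean Gaussian state with covariance $V$. Equation (2) also covers fluctuating loss, gain and interferometers, as well as vacuum heralding. The floor is

$$
\delta_{\rm NG}=D_{\rm tr}\big(\varrho,\rho_{\rm G}(\Sigma)\big)=\tfrac12\|\varrho-\rho_{\rm G}(\Sigma)\|_1 .\tag{3}
$$

For displaced inputs, the Gaussian reference also matches the first moments.

### B. Preliminaries

As in Ref. [8], the quadratures satisfy $[R_j,R_k]=2i\Omega_{jk}$ and the vacuum has covariance $I$. For $c\in\mathbb R^n$, write $M_c=\bigoplus_jc_jI_2$. The Frobenius norm is $\|\cdot\|_F$.

Let $\Sigma=SM_sS^{\rm T}$ be a Williamson decomposition, with symplectic eigenvalues $s_j\ge1$. Applying the Gaussian unitary for $S^{-1}$ takes us to the *Williamson frame*, where $\Sigma=M_s$. This preserves the class (2) and the value of $\delta_{\rm NG}$. For real symmetric $X$, define

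$$
w_j=\Big(s_j^2-1+\frac1{2n}\Big)^{-1/2},\qquad W=S^{-\rm T}M_wS^{-1},\qquad \|X\|_\Sigma^2={\rm Tr}[(WX)^2].\tag{4}
$$

Conditioned on $V$, a heterodyne outcome $Y$ is normal with covariance $V+I$. We use a weighted version of Mardia's excess kurtosis [11],

$$
\mathcal K={\rm Var}(Y^{\rm T}WY)-2\,{\rm Tr}\big[(W(\Sigma+I))^2\big].\tag{5}
$$

It depends only on the heterodyne distribution of $\varrho$.

### C. Main results

We ask: *how accurately, and from how many copies, can $\delta_{\rm NG}$ be bounded from above when the noise distribution is unknown?*

**Theorem 1** (Fourth-moment bound). *Every centred mixture satisfies*

$$
\delta_{\rm NG}\le14\,\mathbb E\|V-\Sigma\|_\Sigma^2\le7\,\mathcal K .\tag{6}
$$

The proof in Appendix B has three steps. We first map a Hilbert space of entire functions contractively into the trace class. Taylor expansion in that space then gives

$$
\|\rho_{\rm G}(\Sigma+X)-\rho_{\rm G}(\Sigma)-\partial_X\rho_{\rm G}(\Sigma)\|_1\le28\|X\|_\Sigma^2 .\tag{7}
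$$

Finally, moment matching makes the derivative term average to zero.

Rare, atypical runs can make $\mathcal K$ much larger than $\delta_{\rm NG}$, and can make it hard to estimate. Algorithm 1 in Section III therefore uses a bounded function of photon counts.

**Theorem 2** (Certificate from photon counts). *Let $\varrho$ be a centred mixture and let $\varepsilon,\delta\in(0,1)$. Suppose that a physical covariance matrix $\widetilde\Sigma$ is given with*

$$
\big\|\widetilde\Sigma^{-1/2}(\Sigma-\widetilde\Sigma)\widetilde\Sigma^{-1/2}\big\|_F\le\varepsilon/\sqrt{2n}.\tag{8}
$$

*Algorithm 1 measures $O(n^2\varepsilon^{-2}\ln(8/\delta))$ copies, one at a time. With probability at least $1-\delta$, its output $\widehat U$ satisfies*

$$
\max\big\{\delta_{\rm NG},\,D_{\rm tr}(\varrho,\rho_{\rm G}(\widetilde\Sigma))\big\}\le\widehat U\le C_*\big[n\ln^2(2n/\varepsilon)\,\delta_{\rm NG}+\varepsilon\big],\tag{9}
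$$

*where $C_*$ is a universal constant.*

The proof is in Appendix C. It needs no energy bound or tail condition. Corollary 5 shows that the heterodyne reconstruction of Ref. [8] already supplies Eq. (8).

**Theorem 3** (Limits of certification). *Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Consider tests that may measure $N$ copies of the state (1) jointly and must succeed with probability $2/3$. In (a) and (b), it is promised that the input has zero mean, that $2I\preceq\Sigma_{\rm in}\preceq4I$, and that $\Sigma=3I$.*

*(a) For $0<\varepsilon\le1/800$, distinguishing $\delta_{\rm NG}=0$ from $\delta_{\rm NG}\ge\varepsilon$ requires $N=\Omega(n^2/\varepsilon^2)$.*

*(b) For $0<\eta\le1/4$, distinguishing $\delta_{\rm NG}\le\eta$ from $\delta_{\rm NG}\ge1/2$ requires $N>\frac13e^{m\eta/96}$. This holds for a suitable fixed input known to the tester.*

*(c) For all sufficiently large $n$ and every $0<\eta\le1/4$, there is a known coherent input for which distinguishing $\delta_{\rm NG}\le\eta$ from $\delta_{\rm NG}\ge1/2$ requires $N=\Omega((3/2)^{n/2})$.*

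The proof is in Appendix D. Part (a) matches the copy count of Theorem 2. To interpret (b), suppose that a procedure guarantees $\delta_{\rm NG}\le\widehat U\le\Gamma\delta_{\rm NG}+1/4$ with probability $2/3$, where $\Gamma\ge1$. Taking $\eta=1/(5\Gamma)$ gives

$$
\Gamma>\frac{\lfloor n/2\rfloor}{480\ln(3N)}.\tag{10}
$$

Thus polynomially many copies force $\Gamma=\Omega(n/\ln n)$. Part (c) shows that the zero-mean assumption cannot simply be dropped.

**Theorem 4** (Pure components). *If $\rho_{\rm G}(V)$ in Eq. (2) is almost surely pure, then*

$$
\frac12\Big(1-\frac1{\sqrt{\det\Sigma}}\Big)\le\delta_{\rm NG}\le\frac34\sum_j(s_j-1)\le\frac34\big(\sqrt{\det\Sigma}-1\big).\tag{11}
$$

The proof is in Appendix E. Put $\mu=(\det\Sigma)^{-1/2}$ and cap the upper endpoint at one. The ratio of the outer endpoints is then $\min\{3/(2\mu),\,2/(1-\mu)\}\le7/2$, and it tends to $3/2$ for weak noise. For $\varepsilon\le1/2$, Eq. (8) determines $\ln\det\Sigma$ within $2\varepsilon$. Pure inputs therefore need no measurements beyond tomography itself.

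## III. Evaluation of the approximation error from photon counts

In this section, $s_j$ denotes the symplectic eigenvalues of the estimate $\widetilde\Sigma$. Set

$$
\bar n_j=\frac{s_j-1}2,\qquad u_j=\frac1{\sqrt{1+2n(s_j^2-1)}},\qquad v_j=s_ju_j^2,\qquad q_j=\frac1{2ns_j}.\tag{12}
$$

For a record of photon counts $k\in\mathbb N_0^n$, a weight vector $c$ and a real number $\beta$, define

$$
L_c=\sum_jc_j(k_j-\bar n_j),\qquad
Q_{c,\beta}=(L_c-\beta)^2-\sum_jc_j^2\big[s_j(k_j-\bar n_j)+\bar n_j(\bar n_j+1)\big].\tag{13}
$$

The universal constants $C_0,C_1$ below are chosen in Appendix C.

> **Algorithm 1.** Certification of $\delta_{\rm NG}$
>
> **Require:** copies of $\varrho$, an estimate $\widetilde\Sigma$, and $\varepsilon,\delta$.
>
> 1. Compute $\widetilde\Sigma=SM_sS^{\rm T}$. Set $\Lambda=C_0\ln^2(2n/\varepsilon)$ and $N=\lceil C_1n^2\varepsilon^{-2}\ln(8/\delta)\rceil$.
> 2. On each of $2N$ copies, apply the Gaussian unitary for $S^{-1}$ and count the photons in every mode.
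> 3. For $c=u,v$, clip $L_c$ to $[-\sqrt\Lambda,\sqrt\Lambda]$ and average it over the first $N$ records. Clip the average to $[-1,1]$ and call it $\beta_c$.
> 4. Put $A=Q_{u,\beta_u}+Q_{v,\beta_v}-L_q+9$. Let $\widehat\omega$ be the average of $\min\{A,\Lambda\}-9$ over the remaining records.
> 5. **Return** $\widehat U=450(n\widehat\omega+4\varepsilon)$.

The algorithm rests on an identity derived in Appendix A. Write $\langle\cdot\rangle_V$ for expectation in $\rho_{\rm G}(V)$. In the Williamson frame of $\widetilde\Sigma$, with $X=V-\widetilde\Sigma$,

$$
\langle L_c\rangle_V=\tfrac14{\rm Tr}(M_cX),\qquad
\langle Q_{c,\beta}\rangle_V=\tfrac18{\rm Tr}[(M_cX)^2]+(\langle L_c\rangle_V-\beta)^2 .\tag{14}
$$

The second expression is nonnegative, so deviations in different runs cannot cancel. For $c=u$, its first term equals $\|X\|_{\widetilde\Sigma}^2/(16n)$, which controls the remainder in Eq. (7). The term $Q_{v,\beta_v}$ keeps $A$ bounded below. The term $L_q$ accounts for rare, bright runs that distort the covariance matrix.

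**Corollary 5** (Self-certified tomography). *Suppose that $aI\preceq V\preceq bI$ almost surely, with $a,b>0$ known. Put $\kappa^2=(1+b)/(1+a)$ and $B=2n(1+1/a)$. Then*

$$
O\big(\kappa^4[n+\ln(4/\delta)]B^2/\varepsilon^2\big)
$$

*copies suffice to produce $\widetilde\Sigma$ and $\widehat U$ satisfying Eq. (9) with probability at least $1-2\delta$.*

*Proof.* Since $V+I\preceq\kappa^2(\Sigma+I)$, the heterodyne outcomes satisfy the sub-Gaussian condition of Ref. [8]. We use the following result from the proof of Theorem 2 there. For $N'$ outcomes, put $t=[2n\ln9+\ln(4/\delta)]/N'$ and $\zeta=24\kappa^2(\sqrt t+t)$. If $\zeta\le1/2$, the estimator of that theorem obeys

$$
0\preceq\widetilde\Sigma-\Sigma\preceq4\zeta(\Sigma+I)
$$

with probability at least $1-\delta$. The right side is at most $4\zeta(1+1/a)\widetilde\Sigma$, so Eq. (8) holds once $4\zeta B\le\varepsilon$. Now apply our Theorem 2 to fresh copies. $\square$

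For phase noise, $a$ and $b$ are bounds on the eigenvalues of $\Sigma_{\rm in}$ alone.

## IV. Comparison with existing results

Ref. [8] obtains the sample scaling of Corollary 5 when a bound on the floor is supplied. We obtain a measured bound at the same order of cost. The robustness result of Ref. [2] likewise assumes a bound, in that case on the relative entropy of non-Gaussianity.

When a model is available, the interval of Ref. [8] converges to $\delta_{\rm NG}$, whereas our bounds lose a factor. That interval, however, requires matrices of dimension $\binom{n+K}{n}$ at photon cutoff $K$. The middle expression in Eq. (6) is a sum of $O(n^4)$ terms, involving Fourier coefficients of the phase law up to order four.

The perturbation bounds of Refs. [3–5,7] are of first order. The closest to ours is that of Chen, Mele, Mele and Preskill [7]. It is a temperature-dependent Frobenius bound for one-sided perturbations, and that work identifies the crossover at occupation $1/n$ which also appears in Eq. (4). Averaging a first-order bound over the mixture gives only the square root of the order in Eq. (6).

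Our proof of Eq. (7) uses the standard comparison of the trace norm with a quantum $\chi^2$ norm [12]. Nonnegativity of the excess kurtosis of centred normal mixtures is classical. A linear fourth-moment bound is also known in the different setting of Wiener chaos [13].

### A. Relation to Gaussianity testing

Gaussianity of pure states can be tested with a number of copies independent of $n$ [14–16]. For general mixed states, Girardi et al. [10] prove an exponential lower bound at inverse-polynomial accuracy. The interferometric witnesses of Ref. [17] detect non-Gaussianity of mixed states, which is the opposite direction to the one needed here.

Corollary 5 gives a polynomial tester for centred mixtures, with no restriction on the rank or the number of components. To our knowledge, no such tester was known.

Ref. [10] also bounds the distance to the pure Gaussian states by $[\sum_j(s_j-1)/2]^{1/2}$, with an energy-dependent lower bound. Theorem 4 concerns the moment-matched reference. Under its mixture assumption, both bounds are linear for weak noise and independent of energy.

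## V. Example: The error floor of a unitary-averaged state

In UA, one arm of a two-mode squeezed vacuum with squeezing $r$ is spread over $n_{\rm UA}$ noisy channels [8,9]. At fixed phases, the heralded output is a two-mode squeezed vacuum with parameter

$$
\xi=\frac{\tanh r}{n_{\rm UA}}\sum_ke^{i\phi_k}.
$$

Heralding reweights the phase law by a factor proportional to $(1-|\xi|^2)^{-1}$. The accepted state is thus a centred mixture of pure states. Both of its symplectic eigenvalues equal $s=\sqrt{D^2-C^2}$, where

$$
D=\mathbb E_{\rm acc}\frac{1+|\xi|^2}{1-|\xi|^2},\qquad C=\Big|\mathbb E_{\rm acc}\frac{2\xi}{1-|\xi|^2}\Big|
$$

are read directly from the covariance matrix.

**Corollary 6** (Floor of unitary averaging). *For every phase distribution,*

$$
\tfrac12(1-s^{-2})\le\delta_{\rm NG}\le\tfrac32(s-1).\tag{15}
$$

*For independent, identically distributed phases with $\lambda=|\mathbb Ee^{i\phi_1}|^2$, and $n_{\rm UA}\to\infty$ at fixed $r$,*

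$$
\frac{2J-o(1)}{n_{\rm UA}}\le\delta_{\rm NG}\le\frac{3J+o(1)}{n_{\rm UA}},\qquad J=\frac{(1-\lambda)\tanh^2r}{(1-\lambda\tanh^2r)^2}.\tag{16}
$$

*Proof.* Equation (15) is Theorem 4 with $\det\Sigma=s^4$. Expanding $D^2-C^2$ over two independent accepted runs gives

$$
s^2-1=2\,\mathbb E_{\rm acc}\frac{|\xi-\xi'|^2}{(1-|\xi|^2)(1-|\xi'|^2)}.
$$

Before heralding, $n_{\rm UA}|\xi-\xi'|^2$ has mean $2(1-\lambda)\tanh^2r$ and a bounded second moment. The factors $(1-|\xi|^2)^{-1}$ are bounded and converge in probability to $(1-\lambda\tanh^2r)^{-1}$. The normalised heralding weights are therefore bounded and converge in probability to one. Hence $n_{\rm UA}(s^2-1)\to4J$, and Eq. (16) follows. $\square$

## VI. Discussion and conclusion

For zero-mean inputs, the error floor of Gaussian tomography can be certified without knowing the noise. Once the covariance is estimated, the cost is $\Theta(n^2/\varepsilon^2)$ copies. Mixedness of the input changes the attainable factor from a constant to essentially $n$.

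The results have several limits. At fixed accuracy and with polynomially many copies, a gap of order $\ln^3n$ remains between Eqs. (9) and (10). We do not claim that the covariance-estimation stage is optimal. The constants in Theorem 2 are large, and the detectors are assumed ideal. The mixture form (2) is a physical assumption that the algorithm does not test. Finally, Theorem 3(c) uses bright inputs, so displaced inputs of bounded amplitude remain open.

## Appendix A: Photon-count statistics and conventions

The state $\rho_{\rm G}(V)$ has characteristic function ${\rm Tr}[\rho_{\rm G}(V)e^{i\xi^{\rm T}R}]=e^{-\xi^{\rm T}V\xi/2}$. A trace-class operator is determined by its characteristic function. We use the standard formulas [1]

$$
{\rm Tr}[\rho_{\rm G}(V)\rho_{\rm G}(V')]=\det\Big(\frac{V+V'}2\Big)^{-1/2},\qquad \big\langle(-1)^{\sum_j\hat n_j}\big\rangle_V=(\det V)^{-1/2}.\tag{A1}
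$$

**Lemma 7.** *Let $0\le c_j\le1$, $\gamma\in\mathbb R$ and $L=\sum_jc_j\hat n_j-\gamma$. In the state $\rho_{\rm G}(V)$,*

$$
\langle L\rangle=\tfrac14{\rm Tr}[M_c(V-I)]-\gamma,\qquad {\rm Var}\,L=\tfrac18{\rm Tr}[(M_cV)^2-M_c^2],\tag{A2}
$$

*and, for $t\ge0$,*

$$
\Pr\big[|L|>t\sqrt{1+\langle L^2\rangle}\,\big]\le3e^{-t/6}.\tag{A3}
$$

*Proof.* Put $F=(V-I)/2$. For $\theta<0$, the overlap with a thermal state in Eq. (A1) gives

$$
\langle e^{\theta(L+\gamma)}\rangle=\det\big(I-(e^{\theta M_c}-I)F\big)^{-1/2}.\tag{A4}
$$

Zero weights are included by continuity. Differentiation gives the mean and

$$
{\rm Var}\,L=\sum_jc_j^2\langle\hat n_j\rangle+\tfrac12{\rm Tr}[(M_cF)^2].
$$

This is Eq. (A2), written as a sum of two nonnegative terms.

The determinant in Eq. (A4) equals $\det(I-G)$, where $G=D_\theta M_c^{1/2}FM_c^{1/2}$ and $D_\theta$ is diagonal. For complex $|\theta|\le\theta_0:=1/(6\sqrt{1+\langle L^2\rangle})$, we have $\|D_\theta\|_\infty\le2|\theta|$. Hence

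$$
\|G\|_F^2\le4|\theta|^2{\rm Tr}[(M_cF)^2]\le8|\theta|^2{\rm Var}\,L<\tfrac14 .
$$

The right side of Eq. (A4) is thus holomorphic near this disc. The Laplace transform of a positive measure is singular at its abscissa of convergence, so Eq. (A4) also holds for $0\le\theta\le\theta_0$.

For real $|\theta|\le\theta_0$, use $-\ln\det(I-G)\le{\rm Tr}\,G+\|G\|_F^2$ and $e^{\theta c_j}-1\le\theta c_j+\theta^2c_j^2$. They give

$$
\ln\langle e^{\theta(L-\langle L\rangle)}\rangle\le4\theta^2{\rm Var}\,L\le\tfrac19 .
$$

Thus $\langle e^{\theta_0|L|}\rangle\le2e^{1/6+1/9}<3$, and Markov's inequality proves Eq. (A3). $\square$

Substituting $V=M_s+X$ in Eq. (A2) gives

$$
{\rm Var}\,L_c=\sum_jc_j^2\big[\bar n_j(\bar n_j+1)+s_j(\langle\hat n_j\rangle_V-\bar n_j)\big]+\tfrac18{\rm Tr}[(M_cX)^2],
$$

which proves Eq. (14).

## Appendix B: Proof of Theorem 1

**Lemma 8.** *Let $\sigma=\rho_{\rm G}(\Sigma)$ and let $X$ be real symmetric. There is a trace-class operator $\partial_X\sigma$, linear in $X$, with characteristic function $-\frac12(\xi^{\rm T}X\xi)e^{-\xi^{\rm T}\Sigma\xi/2}$. It satisfies:*

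*(i) $\|\partial_X\sigma\|_1\le4\|X\|_\Sigma$;*

*(ii) Eq. (7), whenever $\Sigma+X$ is physical;*

*(iii) $\|\partial_X\sigma\|_1\le2\,{\rm Tr}(\Sigma^{-1}X)$, whenever $X\succeq0$.*

Part (iii) is a version of the derivative estimate of Ref. [4]. We include a proof that also covers pure modes.

*Proof.* Work in the Williamson frame. Let $t_j=(s_j^2+\frac1{2n})^{1/2}$ and $\tau=\rho_{\rm G}(M_t)$, so that $w_j=(t_j^2-1)^{-1/2}$.

*A contraction into the trace class.* Consider one mode. A displaced thermal state with Boltzmann ratio $g$ has the normally ordered form

$$
\tau^{(g)}_\alpha=(1-g)e^{-(1-g)|\alpha|^2}e^{(1-g)\alpha a^\dagger}g^{\hat n}e^{(1-g)\bar\alpha a}.
$$

Put $p^2=(t-1)/(t+1)$, so that $\tau=\tau_0^{(p^2)}$ and $(1-p^2)/(2p)=w$. Commuting $p^{\hat n/2}$ through the exponentials shows that

$$
\tau_\alpha^{(p^2)}=\tau^{1/4}K_\alpha\tau^{1/4},\qquad K_\alpha=\sqrt{\frac{1+p}{1-p}}\;e^{2w|\alpha|^2}\,\tau^{(p)}_{(1+p)\alpha/\sqrt p}.
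$$

The Gaussian overlap

$$
{\rm Tr}[\tau^{(p)}_\gamma\tau^{(p)}_{\gamma'}]=\frac{1-p}{1+p}\exp\Big(-\frac{1-p}{1+p}|\gamma-\gamma'|^2\Big)
$$

then gives ${\rm Tr}[K_\alpha K_{\alpha'}]=e^{4w\,{\rm Re}\,\bar\alpha\alpha'}$.

Take tensor products and use the quadrature displacements $x=(2\,{\rm Re}\,\alpha_j,2\,{\rm Im}\,\alpha_j)_j$. The displaced states $\tau_x=\tau^{1/4}K_x\tau^{1/4}$ satisfy ${\rm Tr}[K_xK_{x'}]=e^{x^{\rm T}Wx'}$. Hölder's inequality with exponents $4,2,4$ yields

$$
\Big\|\sum_ic_i\tau_{x_i}\Big\|_1^2\le\sum_{i,l}\bar c_ic_l\,e^{x_i^{\rm T}Wx_l}.\tag{B1}
$$

Let $\mathcal F$ be the Bargmann space of entire functions of $z\in\mathbb C^{2n}$, with reproducing kernel $e^{\bar y^{\rm T}z}$. The right side of Eq. (B1) is the squared norm of $\sum_ic_ie^{x_i^{\rm T}W^{1/2}z}$ in $\mathcal F$. These sums are dense, since an entire function vanishing on $\mathbb R^{2n}$ is zero.

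The assignment $e^{x^{\rm T}W^{1/2}z}\mapsto\tau_x$ therefore extends to a contraction $\mathcal J$ from $\mathcal F$ to the trace class. By continuity,

$$
{\rm Tr}[\mathcal J(f)e^{i\xi^{\rm T}R}]=f(iW^{-1/2}\xi)\,e^{-\xi^{\rm T}M_t\xi/2}.\tag{B2}
$$

*Taylor expansion.* For complex symmetric $Z$ with $\|Z\|_F<1$, Takagi diagonalisation gives

$$
\|e^{z^{\rm T}Zz/2}\|_{\mathcal F}^2=\det(I-Z^\dagger Z)^{-1/2}\le(1-\|Z\|_F^2)^{-1/2}.
$$

Set $Z_0=W^{1/2}(M_s-M_t)W^{1/2}$ and $Z_1=W^{1/2}XW^{1/2}$. We may assume $y:=\|Z_1\|_F=\|X\|_\Sigma>0$. Since $t_j-s_j\le1/(4n)$ and $w_j\le\sqrt{2n}$, we have $\|Z_0\|_F\le1/2$.

The map $\zeta\mapsto e^{z^{\rm T}(Z_0+\zeta Z_1)z/2}$ is locally bounded in $\mathcal F$ and pointwise holomorphic for $|\zeta|y<1/2$. It is therefore holomorphic there, with a Taylor series $\sum_k\zeta^kf_k$. On the circle $|\zeta|y=0.4$, its norm is at most $0.19^{-1/4}<1.6$. Parseval's identity gives

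$$
\sum_k\|f_k\|^2(0.4/y)^{2k}\le1.6^2 .\tag{B3}
$$

By Eq. (B2), $\mathcal Jf_0=\sigma$, and $\mathcal Jf_1$ has the characteristic function required of $\partial_X\sigma$. The term $k=1$ of Eq. (B3) proves (i).

If $y\le0.36$, then $\mathcal J\sum_kf_k=\rho_{\rm G}(\Sigma+X)$. Cauchy–Schwarz and Eq. (B3) bound the remainder by

$$
1.6\,(y/0.4)^2/\sqrt{1-0.9^2}\le23y^2 .
$$

If $y>0.36$, part (i) bounds it by $2+4y\le28y^2$. This proves (ii).

For (iii), it suffices by linearity to take $X=xx^{\rm T}$. Put $\ell=x^{\rm T}\Sigma^{-1}R$ and $\lambda=x^{\rm T}\Sigma^{-1}x$. Differentiating the Wigner function twice along $x$ gives

$$
\partial_X\sigma=\tfrac18(\ell^2\sigma+2\ell\sigma\ell+\sigma\ell^2)-\tfrac12\lambda\sigma .
$$

Here $\|\ell\sigma\ell\|_1=\lambda$ and $\|\ell^2\sigma\|_1\le({\rm Tr}\,\sigma\ell^4)^{1/2}=\sqrt3\lambda$. The total is at most $2\lambda$. $\square$

*Averaging.* Put $X=V-\Sigma$. Since $\mathbb EX=0$, averaging Eq. (7) gives $2\delta_{\rm NG}\le28\,\mathbb E\|X\|_\Sigma^2$.

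Conditioned on $V$, the variable $Y^{\rm T}WY$ has mean ${\rm Tr}[W(V+I)]$ and variance $2\,{\rm Tr}[(W(V+I))^2]$. The law of total variance gives

$$
\mathcal K=2\,\mathbb E\|X\|_\Sigma^2+\mathbb E\big[({\rm Tr}\,WX)^2\big],
$$

where both sides may be infinite. This proves Theorem 1. $\square$

## Appendix C: Proof of Theorem 2

Work in the Williamson frame of $\widetilde\Sigma$, and put $\sigma=\rho_{\rm G}(\widetilde\Sigma)$. Until the last subsection, condition on the first batch. The numbers $\beta_u,\beta_v\in[-1,1]$ are then fixed.

### 1. Tails of the statistic

The weights (12) satisfy

$$
q_j\le v_j\le u_j\le\frac1{s_j},\qquad s_jv_j^2\le v_j,\qquad \sum_jv_j\bar n_j\le\frac14,\qquad\sum_ju_j^2\bar n_j(\bar n_j+1)\le\frac18 .\tag{C1}
$$

The last two bounds follow from $u_j^2(s_j^2-1)\le1/(2n)$. Counts are nonnegative, so $-\frac14\le L_c\le L_v+\frac14$ whenever $0\le c\le v$ entrywise.

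Put $P=(L_u-\beta_u)^2+(L_v-\beta_v)^2$. With products of weight vectors taken entrywise,

$$
A=P-L_v-L_{sv^2}-L_q-\gamma+9
$$

for a constant $\gamma\in[0,\frac14]$. Using $L_v\le\sqrt P+1$ and $3\sqrt P\le(P+9)/2$, we find

$$
\tfrac12(1+P)\le A\le10(1+P).\tag{C2}
$$

Let $a_V=\langle A\rangle_V$. Apply Eq. (A3) to both terms of $P$ and use Eq. (C2). For every physical $V$, this gives

$$
\Pr\nolimits_V\big[A>20(1+2t^2)a_V\big]\le6e^{-t/6}.\tag{C3}
$$

In particular, $\langle A^2\rangle_V\le C_2a_V^2$ for a universal constant $C_2$.

Set $K=80C_2$, and call $V$ *typical* if $a_V\le K$. By Eq. (C3), a sufficiently large universal $C_0$ ensures that $\Lambda\ge K$ and

$$
\langle(A-\Lambda)_+\rangle_V\le\varepsilon/n\qquad\text{for typical }V.\tag{C4}
$$

For atypical $V$, the Paley–Zygmund inequality gives $\Pr_V[A>K/2]\ge1/(4C_2)$. Hence

$$
\langle\min\{A,\Lambda\}\rangle_V\ge10\qquad\text{for atypical }V.\tag{C5}
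$$

### 2. The statistic controls the trace distance

With $X=V-\widetilde\Sigma$, define

$$
g(V)=\langle\min\{A,\Lambda\}\rangle_V-9,\qquad h(V)=g(V)+\langle L_q\rangle_V+\frac\varepsilon n,
$$

and let $\mathcal R(V)=\rho_{\rm G}(V)-\sigma-\partial_X\sigma$. We claim that every physical $V$ satisfies

$$
\|\mathcal R(V)\|_1\le448\,n\,h(V).\tag{C6}
$$

For typical $V$, Eqs. (14) and (C4) give $h(V)\ge\|X\|_{\widetilde\Sigma}^2/(16n)$. The claim then follows from Lemma 8(ii).

For atypical $V$, note that $\langle L_q\rangle_V={\rm Tr}(\widetilde\Sigma^{-1}V)/(8n)-\frac14$. Equation (C5) therefore gives

$$
h(V)\ge\frac34+\frac{{\rm Tr}(\widetilde\Sigma^{-1}V)}{8n}.
$$

Applying Lemma 8(iii) separately to the directions $V$ and $\widetilde\Sigma$ gives

$$
\|\mathcal R(V)\|_1\le2+2\,{\rm Tr}(\widetilde\Sigma^{-1}V)+4n\le16\,n\,h(V).
$$

This proves Eq. (C6). In particular, $h\ge0$.

Now put $\bar X=\Sigma-\widetilde\Sigma$. For $0\le c\le u$, Eqs. (8) and (C1) and Cauchy–Schwarz imply

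$$
{\rm Tr}[(M_c\bar X)^2]\le\frac{\varepsilon^2}{2n},\qquad\|\bar X\|_{\widetilde\Sigma}\le\varepsilon,\qquad|\langle L_c\rangle_\Sigma|\le\frac\varepsilon4,\qquad|\langle L_q\rangle_\Sigma|\le\frac\varepsilon{8n}.\tag{C7}
$$

Let $\bar h=\mathbb Eh(V)$. Since $\varrho-\sigma=\partial_{\bar X}\sigma+\mathbb E\mathcal R(V)$, we obtain $D_{\rm tr}(\varrho,\sigma)\le2\varepsilon+224n\bar h$. Lemma 8 also gives $D_{\rm tr}(\rho_{\rm G}(\Sigma),\sigma)\le2\varepsilon+14\varepsilon^2$. Thus

$$
\max\{\delta_{\rm NG},D_{\rm tr}(\varrho,\sigma)\}\le224n\bar h+18\varepsilon .\tag{C8}
$$

### 3. Concentration

The mean of $\widehat\omega$ is $\omega=\mathbb Eg(V)$. By Eq. (C7), $\bar h-2\varepsilon/n\le\omega\le\bar h$.

For typical $V$, the second moment of $\min\{A,\Lambda\}$ is at most $C_2K^2$. For atypical $V$, it is at most $\Lambda(g+9)\le14\Lambda h$, because $g\ge1$ and $h\ge g-\frac14$. In the state $\varrho$, it is therefore at most $C_2K^2+14\Lambda\bar h$.

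Put $\lambda=\ln(8/\delta)$. With probability at least $1-\delta/4$, Bernstein's inequality gives

$$
|\widehat\omega-\omega|\le\sqrt{\frac{2(C_2K^2+14\Lambda\bar h)\lambda}N}+\frac{\Lambda\lambda}N\le\frac{\bar h}2+K\sqrt{\frac{2C_2\lambda}N}+\frac{15\Lambda\lambda}N .
$$

Since $\Lambda\le2C_0n/\varepsilon$, a sufficiently large universal $C_1$ makes the last two terms sum to at most $\varepsilon/n$. It follows that

$$
225n\bar h+450\varepsilon\le\widehat U\le675n\bar h+2250\varepsilon .\tag{C9}
$$

Together with Eq. (C8), this proves the first inequality of Eq. (9).

### 4. Size of the certificate

The observable $\min\{A,\Lambda\}$ takes values in $[0,\Lambda]$. Its means in $\varrho$ and $\rho_{\rm G}(\Sigma)$ therefore differ by at most $\Lambda\delta_{\rm NG}$. Equations (14) and (C7) give

$$
\bar h\le\Lambda\delta_{\rm NG}+\frac{2\varepsilon}n+\sum_{c=u,v}(\langle L_c\rangle_\Sigma-\beta_c)^2 .\tag{C10}
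$$

It remains to control the first batch. For $c=u,v$, Eqs. (13), (14), (C1) and (C7) give $\langle L_c^2\rangle_\Sigma\le1$. Three errors separate $\beta_c$ from $\langle L_c\rangle_\Sigma$:

- Clipping $L_c$ changes its mean in $\rho_{\rm G}(\Sigma)$ by at most $\varepsilon/n$. This follows from Eq. (A3) when $C_0$ is large enough.
- Replacing $\rho_{\rm G}(\Sigma)$ by $\varrho$ changes the clipped mean by at most $2\sqrt\Lambda\,\delta_{\rm NG}$.
- By Hoeffding's inequality, the sampling error is at most $\sqrt{2\Lambda\lambda/N}\le\sqrt{\varepsilon/n}$, except with probability $\delta/4$.

The final clipping to $[-1,1]$ cannot increase the error. Each square in Eq. (C10) is thus at most $12\Lambda\delta_{\rm NG}+6\varepsilon/n$, and

$$
\bar h\le25\Lambda\delta_{\rm NG}+14\varepsilon/n .
$$

Equation (C9) now gives the second inequality of Eq. (9). The total failure probability is at most $3\delta/4$. $\square$

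## Appendix D: Proof of Theorem 3

### 1. A family of inputs

We use $2m$ modes. If $n$ is odd, append a thermal mode with covariance $3I_2$.

For $0<z\le1/8$ and an $m\times m$ unitary $O$, let $p_O$ be the circular complex Gaussian density with covariance

$$
I+\sqrt z\,\Delta_O,\qquad\Delta_O=\begin{pmatrix}0&O\\O^\dagger&0\end{pmatrix}.
$$

Let $\rho_O=\int p_O(\alpha)|\alpha\rangle\langle\alpha|\,d\alpha$. This is a zero-mean Gaussian state with covariance eigenvalues $3\pm2\sqrt z\in[2,4]$. Let $p_0$ have covariance $I$, so that $\rho_0=\rho_{\rm G}(3I)$.

Phase shifts map $O$ to $D_1OD_2$, with $D_1,D_2$ arbitrary diagonal unitaries. Every mixture symmetric under $O\mapsto-O$ has Gaussian reference $\rho_0$.

Each copy can be prepared from one classical sample $\alpha$. Total variation distances between the laws of the samples therefore bound the corresponding trace distances from above. Gaussian integration gives

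$$
\int\frac{p_Op_{O'}}{p_0}=\det(I-z\Delta_O\Delta_{O'})^{-1}=|\det(I-zOO'^\dagger)|^{-2}.\tag{D1}
$$

For lower bounds on trace distances we use heterodyne detection. After rescaling, its outcome $\gamma$ on $\rho_O$ is complex Gaussian with covariance $I+x\Delta_O$, where $x=\sqrt z/2$. The matrix $\Delta_O$ has eigenvalues $\pm1$, each with multiplicity $m$.

### 2. Proof of part (a)

Take $z=100\varepsilon/m$ and $\varrho_U=\frac12(\rho_U+\rho_{-U})$. This state arises from a random phase flip applied to half the modes.

Put $\theta=m^{-1/2}$ and $\Theta=\theta\gamma^\dagger\Delta_U\gamma$. In the states $\rho_{\pm U}$,

$$
\mathbb Ee^{i\Theta}=\big[1+\theta^2(1-x^2)\mp2i\theta x\big]^{-m}.
$$

In $\rho_0$, the value is $(1+\theta^2)^{-m}\ge1/e$. Since $\theta\le1$, the displayed quantity has modulus at most $(1+\theta^2)^{-m}$. Its argument has magnitude

$$
\varphi=m\arctan\frac{2\theta x}{1+\theta^2(1-x^2)}\in\Big[\frac\pi8\sqrt{mz},\ \sqrt{mz}\Big].
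$$

As $mz\le1/8$, we have $1-\cos\varphi\ge0.45\varphi^2\ge mz/16$. Comparing the means of $\cos\Theta$ gives

$$
\delta_{\rm NG}(\varrho_U)\ge mz/(32e)\ge\varepsilon .
$$

Now draw $U$ from the Haar measure and apply Ingster's second-moment method [18]. By Eq. (D1), the averaged law of $N$ samples has $\chi^2$ divergence from $p_0^{\otimes N}$ given by

$$
1+\chi^2=\mathbb E_U\big[(e^{F_{\rm e}}\cosh F_{\rm o})^N\big]\le\mathbb E_U\,e^{NF_{\rm e}+NF_{\rm o}^2/2}.
$$

Here $F_{\rm o}$ and $F_{\rm e}$ are the sums of $2z^k\,{\rm Re}\,{\rm Tr}(U^k)/k$ over odd and even $k\ge1$. Both have mean zero. Their Lipschitz constants in Frobenius norm are at most $3z\sqrt m$ and $3z^2\sqrt m$, respectively.

An $L$-Lipschitz function $F$ of a Haar unitary satisfies $\Pr[|F-\mathbb EF|>t]\le2e^{-mt^2/(12L^2)}$ [19]. Thus $F_{\rm o}/z$ and $F_{\rm e}/z^2$ are sub-Gaussian with universal constants. Hence $\chi^2\le1/4$ whenever $Nz^2$ is below a universal constant.

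In that case the total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$, whereas a successful test needs at least $1/3$. Therefore $N=\Omega(z^{-2})=\Omega(n^2/\varepsilon^2)$. $\square$

### 3. Proof of part (b)

Take $z=\eta/3$. Let $\varrho_{\rm full}$ be $\rho_U$ after independent uniform phases on all modes. We first choose $U$ so that this state is close to $\rho_0$.

Let $U_k$ be the action of $U$ on the $k$-photon space ${\rm Sym}^k(\mathbb C^m)$. This space has an occupation basis $|\mathbf a\rangle$ and dimension $d_k=\binom{m+k-1}k$. For diagonal unitaries,

$$
\det(I-zD_1UD_2U^\dagger)^{-1}=\sum_kz^k\sum_{|\mathbf a|=|\mathbf b|=k}D_1^{\mathbf a}D_2^{\mathbf b}\,|\langle\mathbf a|U_k|\mathbf b\rangle|^2,
$$

where $D^{\mathbf a}=\prod_jD_{jj}^{a_j}$. These monomials are orthonormal under uniform phases. By Eq. (D1), the one-sample divergence from $p_0$ is

$$
\chi^2=\sum_{k\ge1}z^{2k}B_k,\qquad B_k=\sum_{\mathbf a,\mathbf b}|\langle\mathbf a|U_k|\mathbf b\rangle|^4 .
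$$

We claim that the Haar average of $B_k$ is at most $16^k$. For $k\ge m$, this follows from $B_k\le d_k\le4^k$.

For $k<m$, Pieri's rule decomposes ${\rm Sym}^k\otimes{\rm Sym}^k$ into the irreducible representations $(2k-j,j)$, $0\le j\le k$, each occurring once. By the hook-content formula, each has dimension at least $(m-1)^{2k}/(2k)!$ [20]. Schur orthogonality therefore bounds the mean of each summand of $B_k$ by $(2k)!/(m-1)^{2k}$. Since $d_k\le[2(m-1)]^k/k!$, we get

$$
\mathbb EB_k\le4^k\binom{2k}k\le16^k .
$$

Some $U$ consequently has $\chi^2\le64z^2/3$. Fix this input. Then $\delta_{\rm NG}(\varrho_{\rm full})\le\frac12\sqrt{\chi^2}\le3z=\eta$.

For the alternative, draw a table of $T=2N^2$ independent uniform phase vectors, giving matrices $O_1,\dots,O_T$. Let $\varrho_{\rm tab}$ be the uniform mixture of the $2T$ states $\rho_{\pm O_i}$. This is another phase-noise output of the same input.

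If the $N$ runs use distinct table entries, their phases are independent and uniform after averaging over the table. The birthday bound gives

$$
D_{\rm tr}\big(\mathbb E\,\varrho_{\rm tab}^{\otimes N},\,\varrho_{\rm full}^{\otimes N}\big)\le N^2/(2T)=1/4 .\tag{D2}
$$

On the other hand, the heterodyne laws of $\rho_O$ and $\rho_0$ have Bhattacharyya coefficient

$$
\Big(\frac{\sqrt{1-x^2}}{1-x^2/4}\Big)^m\le e^{-mx^2/4}=e^{-m\eta/48}.
$$

Each component of $\varrho_{\rm tab}$ can thus be tested against $\rho_0$ with error probabilities summing to at most $e^{-m\eta/48}$. Taking the union of the $2T$ acceptance regions gives, for every table,

$$
\delta_{\rm NG}(\varrho_{\rm tab})\ge1-4N^2e^{-m\eta/48}.
$$

If $N\le\frac13e^{m\eta/96}$, this is at least $1/2$, and Eq. (D2) rules out a successful test. $\square$

### 4. Proof of part (c)

Use the input $|\alpha\rangle^{\otimes n}$, with $\alpha>0$, and phases $\phi=y/\alpha$. Removing the fixed displacement $\alpha$ does not change $\delta_{\rm NG}$. The remaining amplitudes $\alpha(e^{iy_j/\alpha}-1)$ are bounded in modulus by $|y_j|$ and tend to $iy_j$ as $\alpha\to\infty$.

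For any square-integrable law of $y$, the state and its first two moments therefore converge to those of $\mathbb E|iy\rangle\langle iy|$. Gaussian states are trace-norm continuous in their moments [3], so $\delta_{\rm NG}$ converges too.

If $y$ is standard normal, the limit is Gaussian. Thus $\delta_{\rm NG}\le\eta$ for large $\alpha$.

Alternatively, let $y$ be uniform on $\pm y_1,\dots,\pm y_T$, where the $y_i$ are independent standard normal vectors and $T=\lfloor(3/2)^n/8\rfloor$. The matrix $G=T^{-1}\sum_iy_iy_i^{\rm T}$ satisfies $\mathbb E\|G-I\|_F^2=n(n+1)/T$. Hence $G\succeq\frac34I$ with probability tending to one as $n\to\infty$.

The limiting state has position covariance $I$ and momentum covariance $I+4G$. On this event its symplectic eigenvalues are at least $2$, so its Gaussian reference has operator norm at most $(2/3)^n$. The limiting state has rank at most $2T$. Projecting onto its support gives

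$$
\delta_{\rm NG}\ge1-2T(2/3)^n\ge3/4 .
$$

For large $n$ and then large $\alpha$, the table therefore gives $\delta_{\rm NG}\ge1/2$ with probability at least $0.99$. A successful test must distinguish the two averaged $N$-copy states with advantage at least $1/3-0.01$. The birthday bound then forces $N>\sqrt{T/2}$. $\square$

## Appendix E: Proof of Theorem 4

*Lower bound.* By Eq. (A1), the parity expectation is one in every pure centred Gaussian state. In $\rho_{\rm G}(\Sigma)$, it is $(\det\Sigma)^{-1/2}$. The difference is at most $2\delta_{\rm NG}$.

*A bound for one component.* Work in the Williamson frame of $\Sigma$. Write a component as

$$
|\psi\rangle=\sqrt{1-p}\,|0\rangle+|\psi_\perp\rangle,\qquad\langle0|\psi_\perp\rangle=0,
$$

and let $\nu$ be its mean total photon number. Define

$$
|\varphi\rangle=\tfrac12\sum_{j,k}\langle\psi|a_ja_k|\psi\rangle\,a_j^\dagger a_k^\dagger|0\rangle,\qquad|b_\psi\rangle=\sqrt{1-p}\,|\psi_\perp\rangle-|\varphi\rangle .
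$$

In this frame ${\rm Tr}(\varrho\,a_ja_k)=0$, so $\mathbb E|\varphi\rangle=0$.

The construction is covariant under passive unitaries. To compute norms, we may therefore take $\psi$ to be a product of squeezed vacua with photon numbers $\nu_j$. Then

$$
1-p=\prod_j(1+\nu_j)^{-1/2},\qquad\|\varphi\|^2=\tfrac12\sum_j\nu_j(1+\nu_j),\qquad\langle\varphi|\psi\rangle=\tfrac12\nu\sqrt{1-p}.
$$

With $d=\nu/2-p$, these give

$$
\|b_\psi\|^2=\tfrac14\nu^2+\tfrac12\sum_j\nu_j^2-d-d^2 .\tag{E1}
$$

Put $c_j=\sqrt{1+\nu_j}$. Since $p\le\sum_j(1-1/c_j)$, we have $d\ge\sum_jd_j$, where

$$
d_j=\frac{\nu_j}2-1+\frac1{c_j}=\frac{(c_j-1)^2(c_j+2)}{2c_j}\ge0 .
$$

The inequality $(c+2)(c^2+1)\ge c(c+1)^2$ gives $d_j(1+\nu_j/2)\ge\nu_j^2/4$. Hence $\frac14\sum_j\nu_j^2\le d(1+\nu/2)$.

Combining this with $\sum_j\nu_j^2\le\nu^2$ in Eq. (E1) yields $\|b_\psi\|^2\le\frac12\nu(\nu+d)$. Equivalently,

$$
\sqrt{(\nu-p)^2+4\|b_\psi\|^2}\le2\nu-p .\tag{E2}
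$$

*Averaging.* Let $\bar\nu=\mathbb E\nu=\frac12\sum_j(s_j-1)$, $\bar p=\mathbb Ep$ and $|b\rangle=\mathbb E|b_\psi\rangle$. By the triangle inequality, Eq. (E2) also holds for $(\bar\nu,\bar p,b)$.

The reference $\rho_{\rm G}(\Sigma)$ is diagonal in the Fock basis, with vacuum weight at least $1-\bar\nu$. Therefore

$$
\varrho-\rho_{\rm G}(\Sigma)\preceq(\bar\nu-\bar p)|0\rangle\langle0|+|b\rangle\langle0|+|0\rangle\langle b|+\mathbb E|\psi_\perp\rangle\langle\psi_\perp| .
$$

The last term is positive with trace $\bar p$. The other terms form a $2\times2$ block with at most one positive eigenvalue. Maximising the expectation over operators between $0$ and $I$ gives

$$
\delta_{\rm NG}\le\bar p+\tfrac12\Big[\bar\nu-\bar p+\sqrt{(\bar\nu-\bar p)^2+4\|b\|^2}\Big]\le\tfrac32\bar\nu .
$$

Finally, $\sum_j(s_j-1)\le\prod_js_j-1=\sqrt{\det\Sigma}-1$. $\square$
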